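# Verifying Feasibility and Upper Bounds Remains ∃ℝ-Complete for Problems That Are Stable Under Sparsity-Preserving Lipschitz Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a complexity lower bound for feasibility verification in global minimization. Convergent upper bounding procedures succeed on sufficiently small boxes if the linear independence constraint qualification (LICQ) holds. One may hope that they need only moderate precision if, in addition, perturbing the data cannot destroy feasibility. We show that this hope fails for every verification method, unless NP = ∃ℝ. It is ∃ℝ-complete to distinguish infeasible problems from feasible ones that satisfy LICQ in all minimal points and stay feasible when each constraint is changed by an arbitrary function of its own variables whose absolute value and Lipschitz constant are at most $\varepsilon_0$. The tolerance $\varepsilon_0>0$ and the variable bounds are absolute constants, and all constraints are equations of degree at most two in at most three variables. The same holds for certifying upper bounds with a constant error. In contrast, stable quadratic problems with a bounded number of nonlinear equations have short certificates, however many nonconvex inequalities they contain.

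**Keywords:** feasibility verification • deterministic upper bounds • branch-and-bound • existential theory of the reals • stability

## 1. Introduction

In this article, we study how hard it is to certify upper bounds for the minimal value of

$$
P(B):\quad v^*:=\min_x\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in I,\qquad h_j(x)=0,\ j\in J,\qquad x\in B.
$$

All functions are polynomials of degree at most two with rational coefficients, and $B\subset\mathbb R^n$ is a rational box. The feasible set is $M(B)$. Active box constraints are included whenever we speak of LICQ.

Spatial branch-and-bound (SBB) algorithms need valid upper bounds to terminate, and approximately feasible points do not provide them. The existence of an exactly feasible point must therefore be proven. Kearfott (1998) and Domes and Neumaier (2015) use interval methods for this purpose. Procedures with convergence guarantees are due to Kirst et al. (2015) and Kirst and Füllner (2025) for inequalities, and to Füllner et al. (2021) for equations. Füllner et al. (2024) treat both types of constraints. Under LICQ, their method succeeds along an exhaustive, nondeformed sequence of boxes around a minimal point from some index $\hat k$ onward.

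This result does not bound $\hat k$. A polynomial bound, together with polynomial work per box, would make the path to the successful box a short certificate. An obstacle is that polynomial feasibility is complete for the class ∃ℝ, even for strict inequalities (Mnëv 1988, Schaefer and Štefankovič 2017). This class contains NP, and the inclusion is commonly conjectured to be strict. The usual hardness constructions, however, depend on extremely precise data. The natural question is whether verification becomes easier for problems that tolerate errors in their data.

Several results point in this direction. Bienstock et al. (2023) obtain short certificates for approximate feasibility. Erickson et al. (2020) show that some slack makes short solutions sufficient, in a smoothed sense, for various ∃ℝ-complete problems. Cucker and Smale (1999) bound the necessary precision by a condition number, which for feasible systems measures the regularity of a solution. Franek et al. (2016) verify every square system whose solvability survives small continuous perturbations, although without a polynomial bound. On the negative side, Franek and Krčál (2015) show that deciding *whether* an underdetermined piecewise linear system is robustly solvable is undecidable. Our task is weaker, because only feasibility has to be proven.

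We show that this weaker task is already as hard as general polynomial feasibility. To our knowledge, it is the first ∃ℝ-hardness result whose feasible instances tolerate perturbations of constant size in every constraint function.

The hard problems test their own arithmetic. If a perturbation violates a law of arithmetic, the violation itself produces a feasible point. Otherwise, the perturbation is essentially a change of coordinates. Testing by functional equations goes back to Blum et al. (1993), and Ergün et al. (2001) treat approximate computations. Circuits that detect tampering are studied by Genkin et al. (2014). Our change of coordinates is a quantitative form of the characterization of means by Aczél (1948), proven by a contraction argument in the spirit of Hyers (1941).

### 1.1. Contribution

Our results concern Lipschitz perturbations that do not introduce new variables into a constraint (Definition 1).

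1. We construct problems that satisfy LICQ in all minimal points and for which it is ∃ℝ-hard to distinguish $v^*=1$ from $v^*=0$, although the bound in the second case is stable under perturbations of constant size (Theorem 1).
2. We deduce that stably feasible problems satisfying LICQ have polynomial certificates if and only if NP = ∃ℝ. Otherwise, no polynomial-time upper bounding procedure succeeds on all of them at polynomial depth of the branching tree (Corollaries 1 and 2).
3. We show that, unless NP = ∃ℝ, such a result requires an unbounded number of nonlinear equations (Proposition 1).

### 1.2. Structure

Section 2 defines stability and treats problems with few nonlinear equations. Section 3 states the main theorem and constructs the hard problems. Their stability is proven in Section 4. Section 5 draws the consequences for SBB algorithms, and Section 6 concludes.

We write $m(a,b):=(a+b)/2$, $\mathrm{sq}(a):=a^2$, and $\mathrm{id}(a):=a$. The letter $C$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute as well. Complexity is measured in the Turing model.

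## 2. Feasibility Verification for Problems with Few Nonlinear Equations

**Definition 1** (Stability). An *$\varepsilon$-perturbation* of $P(B)$ adds to each constraint function its own function $\varphi:B\to\mathbb R$, which depends only on the variables occurring in that constraint and satisfies

$$
|\varphi(x)|\le\varepsilon,\qquad |\varphi(x)-\varphi(x')|\le\varepsilon\|x-x'\|_1\qquad\text{for all }x,x'\in B.
$$

The box and the objective function remain unchanged. The problem is *$\varepsilon$-stably feasible* if every $\varepsilon$-perturbation is feasible. A number $\bar v$ is an *$\varepsilon$-stable upper bound* if every $\varepsilon$-perturbation has a feasible point with $f\le\bar v$.

This covers small errors in right-hand sides and coefficients, as well as unmodeled nonlinearities. By a *certificate* we mean a string that is checked in polynomial time by an algorithm that never accepts a false claim, whether or not the problem is stable.

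The following observation combines standard tools and serves as a benchmark.

**Proposition 1.** *Fix $q_0$, and consider problems in which at most $q_0$ of the functions $h_j$ are nonlinear. If $\bar v$ is an $\varepsilon$-stable upper bound, with $\bar v$ and $\varepsilon>0$ rational, then the claim $v^*\le\bar v+\varepsilon$ has a certificate of length polynomial in the encoding length of $(P(B),\bar v,\varepsilon)$.*

**Proof.** Adding $\varepsilon$ to every $g_i$ yields a point $\bar x\in B$ with $h(\bar x)=0$, $g_i(\bar x)\le-\varepsilon$, and $f(\bar x)\le\bar v$. Hence, there is a box $X\subseteq B$ of polynomial encoding length that contains $\bar x$ and on which interval arithmetic proves $g_i<0$ and $f\le\bar v+\varepsilon$.

Let $Y$ be a face of $X$ of least dimension that meets $Z:=\{h=0\}$. Then $Z\cap Y$ is compact and lies in the relative interior of $Y$. It is therefore a union of connected components of $Z\cap\operatorname{aff}Y$.

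After the linear equations are eliminated, this set is defined by at most $q_0$ quadratic equations. For such sets, Grigoriev and Pasechnik (2005) compute in polynomial time real univariate representations of points meeting every connected component. Whether one of these points lies in $Y$ is decided by univariate sign determination. Thus, $(X,Y)$ is a certificate. □

## 3. Hard Problems with Many Nonlinear Equations

Our main result is the following.

**Theorem 1.** *There are absolute constants $\varepsilon_0>0$ and $R$ such that, for every language $A\in\exists\mathbb R$, one can compute in polynomial time from a word $w$ a problem $P(B)$ with these properties.*

*(a) We have $I=\emptyset$ and $B\subseteq[-R,R]^n$, the function $f$ is convex, and each $h_j$ has degree at most two and at most three variables.*

*(b) The set $M(B)$ is nonempty, and LICQ holds in all globally minimal points.*

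*(c) If $w\notin A$, then $v^*=1$.*

*(d) If $w\in A$, then $v^*=0$, and $2\varepsilon$ is an $\varepsilon$-stable upper bound for every $\varepsilon\in(0,\varepsilon_0]$.*

To see the idea, let $e_1=\dots=e_k=0$ be a hard system, and consider

$$
\chi^2=1,\qquad \chi\Big(\sum_i e_i^2+\tau^2\Big)=0.
$$

If this system is solvable, it stays solvable under small changes of its right-hand sides, because the sign of $\chi$ can be chosen. It does not tolerate errors inside the $e_i$. We therefore add terms that vanish identically when the arithmetic is exact. Under a perturbation, they can be made to outweigh the errors in the $e_i$.

### 3.1. A Normal Form

The *operations* are the constants $0$ and $1$ and the maps $\mathrm{id}$, $\mathrm{sq}$, and $m$. A *residual* is a polynomial $e=y-\omega(x)$, where $\omega$ is an operation and $y$ and the at most two entries of $x$ are distinct variables.

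A term built from operations is *unfolded* by introducing a new variable for each node of its syntax tree, together with the residual defining that node. A leaf carrying a variable $x$ receives the residual $y-\mathrm{id}(x)$.

**Lemma 1.** *For $A\in\exists\mathbb R$, one can compute in polynomial time from $w$ a set $\Phi$ of residuals in $N\ge2$ variables that has a common zero in $[0,1]^N$ if $w\in A$, and none in $\mathbb R^N$ otherwise.*

**Proof.** It is ∃ℝ-complete to decide whether equations of the forms $x=1$, $x+y=z$, and $xy=1$ have a solution with all variables in $[1/2,2]$ (Abrahamsen et al. 2022). Substitute $X=x/2$, and so on, and write $\frac12=m(0,1)$ and $\frac14=\mathrm{sq}(\frac12)$. The three forms become

$$
X=\tfrac12,\qquad m(X,Y)=m(0,Z),\qquad \mathrm{sq}(m(X,Y))=m\big(m(\mathrm{sq}X,\mathrm{sq}Y),\tfrac14\big).
$$

The restriction $X\in[1/4,1]$ is expressed by $m(0,X)=m(\frac14,\mathrm{sq}\,a)$ and $m(X,\mathrm{sq}\,b)=\frac12$ with new variables $a,b$, which can be chosen in $[0,1]$.

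Unfold both sides of every equation, and add the difference of the two root variables as a residual. All operations preserve $[0,1]$, which proves the assertion. □

### 3.2. A Circuit That Tests Its Own Arithmetic

The problem is described by a circuit. A *gate* is a variable $z$ with a constraint $z-G(x,y)=0$. Here, $x$ and $y$ are inputs or earlier gates, possibly equal, and $G$ is one of

$$
0,\quad \tfrac14,\quad 1,\quad x+y,\quad x-y,\quad m(x,y),\quad xy.
$$

The circuit tests the following five *laws*:

$$
\begin{aligned}
&\text{(L1)}\quad m(a,a)=a,\\
&\text{(L2)}\quad m(a,b)=m(b,a),\\
&\text{(L3)}\quad m(m(a,b),m(c,d))=m(m(a,c),m(b,d)),\\
&\text{(L4)}\quad \mathrm{sq}(m(0,a))=m(0,m(0,\mathrm{sq}\,a)),\\
&\text{(L5)}\quad \mathrm{sq}(m(1,a))=m(a,m(1,\mathrm{sq}\,a)).
\end{aligned}
$$

**Inputs.** The following inputs are called *registers*:

- the variables of $\Phi$;
- a master register $o$ and reference registers $r_1,r_2,r_3$;
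- for each law, private copies of its variables and the variables obtained by unfolding its two sides.

The other inputs are $\chi,\zeta,\nu,\tau$, and one multiplier $\rho_F$ for each test $F$ defined below. An input or gate other than $\chi$ is *blind* if the circuit contains no path from $\chi$ to it.

**Sensors.** Each residual $e$ that occurs below is computed from its own registers by at most two gates. Its *sensor* is the gate $S_e=\chi\cdot e$. There is only one sensor for each residual, and it is shared by all tests that use this residual.

**Tests.** We use three kinds of polynomial identities $\sum_k c_ke_k\equiv0$ between residuals.

(T1) For every ordered pair of distinct registers $x,y$ other than $o$,

$$
(y-x)-(o-x)+(o-y)\equiv0.
$$

(T2) For every residual $y-\omega(x)$ of $\Phi$ or of an unfolded law with $\omega\ne\mathrm{id}$,

$$
(y-\omega(x))-(r_3-\omega(r))-(y-r_3)+\sum_l c_l\,(x_l-r_l)\equiv0.
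$$

For $\omega=m$, we take $r=(r_1,r_2)$ and $c_1=c_2=1/2$. For $\omega=\mathrm{sq}$, we take $r=r_1$ and $c_1=x_1+r_1$. For constants, the sum is empty.

(T3) For every law, with root registers $y,y'$ and node residuals $e_k$,

$$
(y'-y)+\sum_k c_ke_k\equiv0.
$$

Such polynomials $c_k$, with coefficients in $\mathbb Z[1/2]$, are obtained by successively eliminating the node variables from $y'-y$. The remainder is zero because the law is true.

For each identity, we compute the $c_k$ by blind gates, form the products $c_kS_{e_k}$, and add them. The resulting gate $F=\sum_kc_kS_{e_k}$ is a *test*. Up to renaming registers, the tests come from a fixed finite list, so each has bounded size. Their number $T$ is polynomial in the size of $\Phi$.

**Output.** Let $u_0=1/4$ and $u_{k+1}=u_k^2$ be gates for $k<K$. We list the following gates, in this order, as $s_0,s_1,\dots,s_\ell$:

1. the gate $u_K\cdot\nu$;
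2. the gates $((1-\zeta)e)\cdot S_e$ for $e\in\Phi$;
3. $L$ gates with the constant value $0$;
4. the gates $\rho_F\cdot F$ for all tests $F$;
5. the gate $\tau\cdot(\chi\cdot\tau)$.

They are averaged by $a_0:=s_0$ and gates $a_k=m(a_{k-1},s_k)$. The output is $H:=a_\ell$. The integers $K$ and $L$ are chosen below and are polynomially bounded.

The problem is

$$
P(B):\quad\min\ \zeta+\nu^2\quad\text{s.t. all gate constraints},\quad \chi^2-1=0,\quad \zeta^2-\zeta=0,\quad H=0.
$$

All inputs range over $[-4,4]$ and all gates over $[-R,R]$. Apart from the squaring chain and the averaging chain, neither of which increases the largest absolute value, the circuit has bounded depth. We can therefore fix an absolute integer $R\ge5$ such that all gate values lie in $[-R+1,R-1]$. This gives Theorem 1(a).

### 3.3. The Unperturbed Problem

All tests vanish identically. As a function of the inputs, the output is therefore

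$$
H=\lambda_0u_K\nu+\chi\Big((1-\zeta)\sum_{e\in\Phi}\lambda_ee^2+\frac{\tau^2}{2}\Big),\qquad \lambda_e\ge\lambda_0>0. \tag{1}
$$

To choose $K$, we use a special case of the main theorem of Jeronimo et al. (2013). Suppose that an integer polynomial of degree at most four in $N\ge2$ variables has a positive minimum on $[-4,4]^N$, and that its coefficients are bounded in absolute value by $D\ge6N$. Then this minimum is at least $(16D4^N)^{-N8^N}$.

We apply this to $4\sum_{e\in\Phi}e^2$. Because $u_K=4^{-2^K}$, we can compute a polynomially bounded $K$ such that

$$
w\notin A\quad\Longrightarrow\quad \sum_{e\in\Phi}e^2>4u_K\ \text{ on }[-4,4]^N. \tag{2}
$$

**Lemma 2.** *Assertions (b) and (c) of Theorem 1 hold, and $v^*=0$ if $w\in A$.*

**Proof.** The choice $\chi=\zeta=1$ and $\nu=\tau=0$ is always feasible and has objective value $1$. If $w\notin A$, then (1) and (2) exclude $\zeta=0$, so $v^*=1$. If $w\in A$, a zero of $\Phi$ together with $\chi=1$ and $\zeta=\nu=\tau=0$ gives $v^*=0$.

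In both cases, every minimal point has $\nu=0$. The bounds on $\nu,\chi,\zeta$, and all gates are inactive there.

The Jacobian of the gate constraints with respect to the gates is triangular with unit diagonal. We may thus eliminate the gates and check LICQ in the space of inputs. The gradients of the active bounds, of $\chi^2-1$, and of $\zeta^2-\zeta$ are nonzero multiples of distinct unit vectors, none of which belongs to $\nu$. The remaining gradient has the component $\partial H/\partial\nu=\lambda_0u_K\ne0$. □

## 4. Stability of the Hard Problems

Let $w\in A$, and let $x^*\in[0,1]^N$ be a zero of $\Phi$. We fix an $\varepsilon$-perturbation with $\varepsilon\le\varepsilon_0$. The proof imposes finitely many absolute upper bounds on $\varepsilon_0$. Neither these bounds nor the constants $C$ depend on $\Phi$, $K$, or $L$.

A function of at most three variables is called *small* if its absolute value and its Lipschitz constant are at most $C\varepsilon$.

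### 4.1. Propagation of Errors

We extend each perturbing function to the whole space by composing it with the coordinatewise projection onto $B$. This preserves the bounds of Definition 1.

**Lemma 3.** *The perturbed gate constraints determine all gates as continuous functions of the inputs. Moreover, the following hold.*

*(a) Each gate satisfies $z=G(x,y)+\psi(x,y)$, where $\psi$ is small on $[-R,R]^2$ and depends only on the arguments of that gate.*

*(b) If two input vectors in the input box differ by at most $2\varepsilon$ in each component, then the perturbed value of any gate at the first differs by at most $C\varepsilon$ from its unperturbed value at the second. In particular, all gates respect their bounds.*

**Proof.** The map $z\mapsto z+\varphi(x,y,z)$ has difference quotients in $[1-\varepsilon,1+\varepsilon]$. Hence, $z+\varphi(x,y,z)=G(x,y)$ has a unique solution, which is $C$-Lipschitz on $[-R,R]^2$. Then $\psi=-\varphi(x,y,z(x,y))$ is small there, and $|\psi|\le\varepsilon$ everywhere.

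In the squaring chain, an error of at most $4\varepsilon$ leads to an error of at most $4\varepsilon(1/2+4\varepsilon)+\varepsilon\le4\varepsilon$ in the next step. All other gates outside the averaging chain have bounded depth over the inputs and $u_K$, so their errors are $O(\varepsilon)$. The errors $\delta_k$ in the averaging chain satisfy $\delta_k\le\delta_{k-1}/2+C\varepsilon$ and are thus $O(\varepsilon)$ as well. □

By the intermediate value theorem, the perturbed constraint for $\chi$ has solutions $\chi^+$ and $\chi^-$ with $|\chi^\pm\mp1|\le2\varepsilon$. The one for $\zeta$ has a solution with $|\zeta|\le2\varepsilon$. We fix this $\zeta$ and set $\nu=0$.

For a gate $z$, let $z^\pm$ be its perturbed values at $\chi=\chi^\pm$, all other inputs being equal, and put

$$
\Delta z:=z^+-z^-.
$$

Our aim is to find inputs with $\Delta H\le0$.

Blind gates have $\Delta z=0$. By Lemma 3(a), $\Delta\psi=\alpha\Delta x+\beta\Delta y$ with numbers $\alpha,\beta=O(\varepsilon)$ that may depend on the inputs. Consequently,

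$$
\begin{aligned}
z=x+y:&\qquad\Delta z=(1+\alpha)\Delta x+(1+\beta)\Delta y,\\
z=m(x,y):&\qquad\Delta z=(\tfrac12+\alpha)\Delta x+(\tfrac12+\beta)\Delta y,\\
z=xy,\ x\text{ blind}:&\qquad\Delta z=(x+\beta)\Delta y.
\end{aligned}\tag{3}
$$

For a residual $e$, let $\sigma_e:=\Delta S_e$. If $\tilde e$ denotes the perturbed value of $e$, then $\tilde e-e$ is small, and

$$
\sigma_e=(\chi^+-\chi^-)\tilde e+\psi(\chi^+,\tilde e)-\psi(\chi^-,\tilde e).
$$

Thus,

$$
\sigma_e\text{ depends only on the registers in }e,\text{ and }\sigma_e-2e\text{ is small.}\tag{4}
$$

For a test $F=\sum_kc_kS_{e_k}$, the rules (3) give $\Delta F=\sum_k(c_k+O(\varepsilon))\sigma_{e_k}$. For every index $i$ with $c_i=\pm1$, it follows that

$$
|\sigma_{e_i}|\le C\Big(|\Delta F|+\sum_{k\ne i}|\sigma_{e_k}|\Big).\tag{5}
$$

### 4.2. The Perturbed Arithmetic

We use the following elementary fact twice. Let $\omega$ be $C$-Lipschitz, let $u(a,b)$ be small, and let $b$ range over an interval that contains $\omega(a)\pm1/4$. Then $b-\omega(a)+u(a,b)$ has difference quotients in $[1/2,2]$ with respect to $b$. It has exactly one zero $b(a)$, and $b(a)-\omega(a)$ is small.

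Let $x$ be a register other than $o$, with a value in $[-3,3]$. Its *reading* $\langle x\rangle$ is the value of $o$ at which $\sigma_{o-x}$ vanishes. By (4), the reading differs from the value by a small function, and

$$
|o-\langle x\rangle|\le|\sigma_{o-x}|\le4\,|o-\langle x\rangle|.\tag{6}
$$

Each reading in $[-2,2]$ is attained at exactly one value, and the inverse map also differs from the identity by a small function. We may therefore set registers by prescribing their readings. For residuals that do not contain $o$, statement (4) remains true in these coordinates.

For $\omega\in\{0,1,\mathrm{sq},m\}$ and arguments $a_l\in[-1/4,5/4]$, give the reference registers $r_l$ the readings $a_l$. Let $\hat\omega(a)$ be the reading of $r_3$ at which $\sigma_{r_3-\omega(r)}$ vanishes. We also put $\widehat{\mathrm{id}}:=\mathrm{id}$ and abbreviate $a\ast b:=\hat m(a,b)$. Every $\hat\omega-\omega$ is small. In particular, $\ast$ is $3/4$-Lipschitz in each argument.

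We next define the change of coordinates. For $x\in[0,1]$, let $d(x)=0$ if $x<1/2$ and $d(x)=1$ otherwise, and consider the equation

$$
\Theta(x)=\widehat{d(x)}\ast\Theta(2x-d(x)).\tag{7}
$$

The functions $\Theta:[0,1]\to\mathbb R$ with $|\Theta-\mathrm{id}|\le1/20$ form a complete space under the supremum metric. The right-hand side of (7) maps this space into itself, because $1/40+C\varepsilon\le1/20$, and it is a contraction. Hence, (7) has a solution $\Theta$ in this space. Continuity of $\Theta$ is not needed.

We now fix the registers of $\Phi$ at the readings $\Theta(x_i^*)$ and define

$$
\eta:=\max|\Delta F|,
$$

where the maximum is taken over all tests and all values of the remaining registers in $[-4,4]$. It is attained by continuity.

**Lemma 4.** *Let the registers of $\Phi$ be fixed as above, and let the other registers named below have readings in $[-2,2]$.*

*(a) For distinct registers $x,y$ other than $o$,*

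$$
|\sigma_{y-x}|\le C(\eta+|\langle y\rangle-\langle x\rangle|),\qquad |\langle y\rangle-\langle x\rangle|\le C(\eta+|\sigma_{y-x}|).
$$

*(b) If $e=y-\omega(x)$ is a residual of $\Phi$ or of a law, and all $\langle x_l\rangle$ lie in $[-1/4,5/4]$, then*

$$
|\sigma_e|\le C\big(\eta+|\langle y\rangle-\hat\omega(\langle x\rangle)|\big).
$$

*(c) The operations $\hat\omega$ satisfy (L1)–(L5) up to an error of $C\eta$ for all arguments in $[-1/20,21/20]$.*

**Proof.** The quantities in (a) do not depend on $o$, so we may set $o=\langle x\rangle$. Then $\sigma_{o-x}=0$, and by (6), $|\sigma_{o-y}|$ lies between one and four times $|\langle y\rangle-\langle x\rangle|$. Both estimates follow from (5) for test (T1).

For $\omega=\mathrm{id}$, assertion (b) is contained in (a). Otherwise, note that $\sigma_e$ does not depend on the reference registers. We give $r_l$ the reading $\langle x_l\rangle$ and $r_3$ the reading $\hat\omega(\langle x\rangle)$. Then $\sigma_{r_3-\omega(r)}=0$. Part (a) bounds the sensors of $x_l-r_l$ and $y-r_3$, and (5) for test (T2) proves (b).

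For (c), give the variable registers of the law the prescribed arguments as readings. Give each node register the reading obtained by evaluating its term with the operations $\hat\omega$. The exact node values lie in $[-1/20,(21/20)^2]$, so all these readings lie in $[-1/4,5/4]$. By (b), every node residual has $|\sigma_{e_k}|\le C\eta$. Test (T3) and (5) give $|\sigma_{y'-y}|\le C\eta$ for the two roots. By (a), their readings differ by at most $C\eta$. □

### 4.3. Recovering Exact Arithmetic

The next lemma is the central estimate. It is essential that the error is linear in $\eta$ and has no additive term depending on $\varepsilon$.

**Lemma 5.** *For every operation $\omega$ and all arguments $x_l\in[0,1]$,*

$$
|\Theta(\omega(x))-\hat\omega(\Theta(x))|\le C\eta,
$$

*where $\Theta$ is applied componentwise.*

**Proof.** We write $a\approx b$ for $|a-b|\le C\eta$. Laws are applied only to $\hat0$, $\hat1$, and values of $\Theta$, as Lemma 4(c) permits. The case $\omega=\mathrm{id}$ is trivial.

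*Constants.* For $d\in\{0,1\}$, we have $\Theta(d)=\hat d\ast\Theta(d)$ by (7) and $\hat d\approx\hat d\ast\hat d$ by (L1). Hence, $|\Theta(d)-\hat d|\le\frac34|\Theta(d)-\hat d|+C\eta$, and so $\Theta(d)\approx\hat d$. It follows that

$$
\Theta\Big(\frac{d+x}{2}\Big)\approx\hat d\ast\Theta(x)\qquad\text{for all }d\in\{0,1\},\ x\in[0,1].\tag{8}
$$

Indeed, this is (7) unless $(d,x)=(0,1)$. In that case, (L2) gives $\Theta(1/2)=\hat1\ast\Theta(0)\approx\hat0\ast\Theta(1)$.

*Means.* We first show that, for $d,d'\in\{0,1\}$ and $z\in[0,1]$,

$$
(\hat d\ast\hat d')\ast\Theta(z)\approx\Theta\Big(\frac{d+d'}4+\frac z2\Big).\tag{9}
$$

For $d=d'$, this follows from (L1) and (8). For $d\ne d'$, write $z=(c+z')/2$ with $c=d(z)$, and let $b=1-c$. Using (L2) with (7), then (L3), and then (L1) with (8), we obtain

$$
\begin{aligned}
(\hat d\ast\hat d')\ast\Theta(z)&\approx(\hat c\ast\hat b)\ast(\hat c\ast\Theta(z'))
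\approx(\hat c\ast\hat c)\ast(\hat b\ast\Theta(z'))\\
&\approx\Theta\Big(\frac c2+\frac{b+z'}4\Big)=\Theta\Big(\frac14+\frac z2\Big).
\end{aligned}
$$

Now let $E$ be the supremum of $|\Theta(m(x,y))-\Theta(x)\ast\Theta(y)|$ over $x,y\in[0,1]$, which is finite. Write $x=(d+x')/2$ and $y=(d'+y')/2$ with $d=d(x)$ and $d'=d(y)$. By (7) and (L3),

$$
\Theta(x)\ast\Theta(y)\approx(\hat d\ast\hat d')\ast\big(\Theta(x')\ast\Theta(y')\big).
$$

Replacing the last bracket by $\Theta(m(x',y'))$ changes the right-hand side by at most $\frac34E$. By (9), the result is $\approx\Theta(m(x,y))$. Thus, $E\le\frac34E+C\eta$, and $E=O(\eta)$.

*Squares.* Let $E'$ be the supremum of $|\Theta(x^2)-\widehat{\mathrm{sq}}(\Theta(x))|$ over $[0,1]$, and write $x=(d+x')/2$ as before. Equation (7) and (L4) for $d=0$, or (L5) for $d=1$, give

$$
\widehat{\mathrm{sq}}(\Theta(x))\approx\Theta(dx')\ast\big(\Theta(d)\ast\widehat{\mathrm{sq}}(\Theta(x'))\big).
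$$

Replacing $\widehat{\mathrm{sq}}(\Theta(x'))$ by $\Theta(x'^2)$ changes the right-hand side by at most $\frac9{16}E'$. By the estimate for means, the result is $\approx\Theta(m(dx',m(d,x'^2)))=\Theta(x^2)$. Thus, $E'\le\frac9{16}E'+C\eta$, and $E'=O(\eta)$. □

### 4.4. Finding a Feasible Point

**Proof of Theorem 1.** In view of Lemma 2, only the stability assertion in (d) remains.

The point $x^*$ is a zero of $\Phi$. Lemmas 4(b) and 5 therefore give $|\sigma_e|\le C\eta$ for all $e\in\Phi$. By (3), there is an absolute constant $C_0$ such that

$$
|\Delta s_k|\le C_0\eta\qquad\text{for all gates }s_k\text{ in group 2.}\tag{10}
$$

These gates depend only on $\chi$, $\zeta$, and the registers of $\Phi$. Hence, (10) holds for every choice of the remaining inputs. We choose them as follows.

- The remaining registers take values at which some test attains $|\Delta F|=\eta$.
- Each $\rho_F\in\{-2,2\}$ is chosen with $\rho_F\Delta F\le0$. By (3), the corresponding gate in group 4 has $\Delta s_k\le-|\Delta F|$.
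- As in (4), $\Delta(\chi\cdot\tau)-2\tau$ is a small function of $\tau$. We take $\tau_0\in[-1,1]$ with $\Delta(\chi\cdot\tau)=0$ at $\tau=\tau_0$. By (3), $\Delta s_\ell=0$ there.

The gates in groups 1 and 3 are blind. In the averaging chain, all factors in (3) lie in $[1/4,3/4]$. Each gate in group 2 passes through at least $L$ averaging steps, and each gate in group 4 through at most $T+1$. Therefore,

$$
\Delta H\le\Big(C_0|\Phi|\,(3/4)^L-4^{-T-1}\Big)\eta.
$$

In the construction, we take for $L$ the least positive integer that makes the bracket nonpositive. It is polynomially bounded and does not depend on the perturbation. We obtain $H^+\le H^-$ at $\tau=\tau_0$.

The perturbed output constraint $H+\varphi(H)=0$ is equivalent to $H=H_0$ for a number $H_0$ with $|H_0|\le\varepsilon$. At $\tau=\tau_0$, we thus have

$$
H^+\le H_0\qquad\text{or}\qquad H^-\ge H_0.
$$

Now change $\tau$ to $1$ and keep the other inputs. For $\chi=\pm1$ and $\zeta=\nu=0$, formula (1) gives $\pm H\ge1/2$. By Lemma 3(b), the perturbed values at $\tau=1$ satisfy

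$$
H^+>H_0\qquad\text{and}\qquad H^-<H_0.
$$

For at least one of $\chi^+$ and $\chi^-$, the intermediate value theorem provides $\tau\in[\tau_0,1]$ with $H=H_0$. This point satisfies all perturbed constraints and lies in $B$. Its objective value is $\zeta\le2\varepsilon$. □

## 5. Consequences for Upper Bounds Within an SBB Framework

We first turn to feasibility verification itself. Let $\mathcal S$ be the class of problems that have the form in Theorem 1(a), satisfy LICQ in all globally minimal points, and are $\varepsilon_0$-stably feasible.

**Corollary 1** (Feasibility Verification). *Distinguishing problems in $\mathcal S$ from infeasible problems is ∃ℝ-complete. Feasibility of all problems in $\mathcal S$ has certificates of polynomial length if and only if NP = ∃ℝ.*

**Proof.** In the construction, restrict $\zeta$ to $[-1/2,1/2]$. For $w\notin A$, the problem becomes infeasible. For $w\in A$, the minimal points are unchanged. Perturbations extend to the larger box by projection, and the feasible points found in Section 4.4 have $|\zeta|\le2\varepsilon_0\le1/2$. Thus, the problem belongs to $\mathcal S$.

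This proves hardness, and polynomial certificates for $\mathcal S$ would place every $A\in\exists\mathbb R$ in NP. Conversely, feasibility of arbitrary problems $P(B)$ belongs to ∃ℝ, so it has polynomial certificates if NP = ∃ℝ. □

By a *polynomial-time upper bounding procedure* we mean an algorithm that receives $P(B)$ and a rational box $X\subseteq B$, runs in time polynomial in their encoding length, and returns $u(X)\in\mathbb Q\cup\{+\infty\}$ with $u(X)\ge v^*$. It may enlarge $X$, transform coordinates, approximate active index sets, or manipulate the constraints symbolically.

**Corollary 2** (Depth of the Branching Tree). *Assume NP ≠ ∃ℝ. For every polynomial-time upper bounding procedure and every polynomial $\pi$, there is a problem with properties (a) and (b) of Theorem 1 and the conclusions of (d) such that*

$$
u(X)\ge v^*+1
$$

*for all boxes $X$ obtained from $B$ by at most $\pi(n)$ bisections.*

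**Proof.** Otherwise, for every $w\in A$, the problem from Theorem 1 has such a box with $u(X)<1$. For $w\notin A$, no such box exists, because $v^*=1$. The sequence of bisections is then a polynomial certificate for $w\in A$, which gives NP = ∃ℝ. □

Hence, unless NP = ∃ℝ, the index $\hat k$ in Assumption 1 of Füllner et al. (2024) has no polynomial bound on $\mathcal S$ for any sound polynomial-time verification algorithm. This remains true if the branch containing a minimal point is known in advance, as in their experiments with exhaustive sequences of boxes.

**Remark 1.** Stability is asserted only for the instances whose feasibility has to be certified. The infeasible instances can be extremely close to feasible ones, and a valid procedure must not accept them. Moreover, LICQ holds without a useful constant, because $\partial H/\partial\nu$ is doubly exponentially small. The result is therefore consistent with the known short certificates for well-conditioned solutions.

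## 6. Conclusion

Unless NP = ∃ℝ, the convergence of verified upper bounds under LICQ cannot be strengthened to polynomial certificate length or, for polynomial-time procedures, to polynomial branching depth. This holds even for quadratic problems that tolerate arbitrary sparsity-preserving Lipschitz perturbations of constant size. With a bounded number of nonlinear equations, the same stability does give short certificates. Nonlinear equations and inequalities thus behave differently in feasibility verification.

We have not tried to optimize $\varepsilon_0$. Our proof uses both restrictions in Definition 1. The Lipschitz bound gives the propagation rules (3), and sparsity prevents a perturbation from reading the sign of $\chi$ in the output constraint. We leave open whether hardness persists for merely continuous perturbations, or for perturbations that introduce new variables into a constraint.

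## References

Abrahamsen M, Adamaszek A, Miltzow T (2022) The art gallery problem is ∃ℝ-complete. *J. ACM* 69(1):Article 4.

Aczél J (1948) On mean values. *Bull. Amer. Math. Soc.* 54:392–400.

Bienstock D, Del Pia A, Hildebrand R (2023) Complexity, exactness, and rationality in polynomial optimization. *Math. Programming* 197:661–692.

Blum M, Luby M, Rubinfeld R (1993) Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* 47:549–595.

Cucker F, Smale S (1999) Complexity estimates depending on condition and round-off error. *J. ACM* 46:113–184.

Domes F, Neumaier A (2015) Rigorous verification of feasibility. *J. Global Optim.* 61:255–278.

Ergün F, Kumar SR, Rubinfeld R (2001) Checking approximate computations of polynomials and functional equations. *SIAM J. Comput.* 31:550–576.

Erickson J, van der Hoog I, Miltzow T (2020) Smoothing the gap between NP and ∃ℝ. *Proc. 61st IEEE Sympos. Foundations Comput. Sci.*, 1022–1033.

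Franek P, Krčál M (2015) Robust satisfiability of systems of equations. *J. ACM* 62(4):Article 26.

Franek P, Ratschan S, Zgliczynski P (2016) Quasi-decidability of a fragment of the first-order theory of real numbers. *J. Automated Reasoning* 57:157–185.

Füllner C, Kirst P, Stein O (2021) Convergent upper bounds in global minimization with nonlinear equality constraints. *Math. Programming* 187:617–651.

Füllner C, Kirst P, Otto H, Rebennack S (2024) Feasibility verification and upper bound computation in global minimization using approximate active index sets. *INFORMS J. Comput.*, https://doi.org/10.1287/ijoc.2023.0162.

Genkin D, Ishai Y, Prabhakaran M, Sahai A, Tromer E (2014) Circuits resilient to additive attacks with applications to secure computation. *Proc. 46th ACM Sympos. Theory Comput.*, 495–504.

Grigoriev D, Pasechnik DV (2005) Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Comput. Complexity* 14:20–52.

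Hyers DH (1941) On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* 27:222–224.

Jeronimo G, Perrucci D, Tsigaridas E (2013) On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23:241–255.

Kearfott RB (1998) On proving existence of feasible points in equality constrained optimization problems. *Math. Programming* 83:89–100.

Kirst P, Füllner C (2025) On the use of restriction of the right-hand side in spatial branch-and-bound algorithms to ensure termination. *Comput. Optim. Appl.*, https://doi.org/10.1007/s10589-025-00652-5.

Kirst P, Stein O, Steuermann P (2015) Deterministic upper bounds for spatial branch-and-bound methods in global minimization with nonconvex constraints. *TOP* 23:591–616.

Mnëv NE (1988) The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics, vol. 1346 (Springer, Berlin), 527–543.

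Schaefer M, Štefankovič D (2017) Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Systems* 60:172–193.
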